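# Nonparametric Bayes Risk Estimation from Strongly Mixing Samples

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Chen and Fu proved that a leave-one-out estimate of the Bayes risk converges, in probability and in the mean of every order, for independent samples with bounded continuous class densities. We study two nearest neighbor forms of this estimate, with $k_n\to\infty$ neighbors and $k_n/n\to0$, for strictly stationary samples in $\mathbb R^d$ with arbitrary class densities. The same convergence holds for every strongly mixing sequence, however slowly it mixes, if and only if $\liminf \log k_n/\log n>0$. Under this condition the associated classification rules are also Bayes risk consistent, which extends Stone's theorem to strong mixing without a rate. For absolutely regular sequences the extra condition is not needed, and convergence is almost sure. No estimate of any kind is consistent for all stationary ergodic sequences. The main tool is a bound on the error of cell frequencies in which the mixing coefficient is multiplied by a ratio of logarithms instead of a power of the number of cells.**

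## I. Introduction

Let $X\in\mathbb R^d$ be a pattern with law $\mu$, and let $Y\in\{1,\dots,M\}$ be its class. Put $\rho_i(x)=\Pr\{Y=i\mid X=x\}$ and $\rho=(\rho_1,\dots,\rho_M)$. If the classes have prior probabilities $\eta_i$ and densities $f_i$, then $\mu$ has density $f=\sum_i\eta_if_i$, and $\rho_i=\eta_if_i/f$. Let $L(i,j)\in[0,\bar L]$ be the cost of deciding $j$ when the class is $i$. The Bayes risk is

$$R_B=E\,\Gamma(\rho(X)),\qquad \Gamma(u)=\min_j\sum_{i=1}^M L(i,j)u_i .$$

Chen and Fu [1] estimate $\rho$ at each training sample from the remaining samples, and average the resulting values of $\Gamma$. Their main theorem [1, Theorem 5] says that this average converges to $R_B$ in probability and in the mean of every order. It assumes independent samples, bounded and absolutely continuous class densities, and a pointwise consistent density estimate. They implement it with a nearest neighbor density estimate, using for instance $k_n=n^{0.55}$ neighbors.

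Samples taken from a signal or a long record are seldom independent, and the rate at which their dependence dies out is seldom known. Leaving one sample out is then questionable, because near copies of it may remain in the training set.

This paper determines when the nearest neighbor estimate remains valid. For strictly stationary samples with arbitrary class densities, and for $k_n\to\infty$ with $k_n/n\to0$, we prove the following.

i) The estimate converges for all strongly mixing sequences if and only if, for some $\varepsilon>0$, $k_n\ge n^\varepsilon$ for all large $n$. No mixing rate and no condition on joint densities is required (Theorems 3 and 4).

ii) It converges almost surely for all absolutely regular sequences, with no further condition on $k_n$ (Theorem 3).

iii) No estimate converges for all ergodic sequences (Theorem 5).

## II. Nonparametric Classification with Dependent Samples

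Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary, with the law $P$ of $(X,Y)$ as its marginal. The training sample is $Z_1,\dots,Z_n$. With $\mathcal F=\sigma(Z_t:t\le0)$ and $\mathcal G_m=\sigma(Z_t:t\ge m)$, define

$$\alpha(m)=\sup_{A\in\mathcal F,\,B\in\mathcal G_m}|\Pr(A\cap B)-\Pr(A)\Pr(B)|,$$

$$\beta(m)=E\sup_{B\in\mathcal G_m}|\Pr(B\mid\mathcal F)-\Pr(B)|.$$

The sequence is *strongly mixing* if $\alpha(m)\to0$, and *absolutely regular* if $\beta(m)\to0$. Absolute regularity implies strong mixing, which implies ergodicity [2].

All balls below are closed and Euclidean, and the integers $k=k_n$ always satisfy

$$k_n\to\infty,\qquad k_n/n\to0. \tag{1}$$

We consider two estimates $\hat\rho_n$ of $\rho$.

*The density form.* Let $V_i(x)$ be the volume of the smallest ball centered at $x$ that contains at least $k$ samples of class $i$, or $\infty$ if there is none. Combining the class frequencies with the Loftsgaarden–Quesenberry density estimates [3], with the same $k$ for each class, gives

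$$\hat\rho_{n,i}(x)=V_i(x)^{-1}\Big/\sum_jV_j(x)^{-1}. \tag{2}$$

If $\min_jV_j(x)$ is $0$ or $\infty$, unit mass is shared equally among the classes attaining the minimum. This is the form implemented in [1].

*The voting form.* Let $B$ be the smallest ball centered at $x$ that contains at least $k$ samples, and let $N_i(B)$ count its samples of class $i$. Then

$$\hat\rho_{n,i}(x)=N_i(B)\Big/\sum_jN_j(B). \tag{3}$$

In either case the decision $d_n(x)$ is an index $j$ minimizing $\sum_iL(i,j)\hat\rho_{n,i}(x)$.

For independent samples, Stone [4] proved that voting is consistent for every distribution under (1). Devroye, Györfi, Krzyżak, and Lugosi [5] obtained almost sure convergence.

For strongly mixing samples, the consistency theorems known to us are of two kinds. Some impose a decay condition on $\alpha(m)$ that is tied to the smoothing parameter [6]–[8]. Others cover very general processes but let the tuning depend on the process [8], [9]. Under the stronger hypothesis of absolute regularity, Nobel and Dembo [10] showed that uniform laws of large numbers for a fixed class of functions need no rate. Under ergodicity alone, no procedure for density estimation or classification is always consistent [11], [12]. We know of no earlier result giving a single rule, trained on $Z_1,\dots,Z_n$, that is consistent for all strongly mixing sequences.

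## III. Estimation of Bayes Risk

Let $\hat\rho_n^{(t)}$ be computed from (2) or (3) after deleting $Z_t$. The leave-one-out estimate is

$$\hat R_n=\frac1n\sum_{t=1}^n\Gamma\big(\hat\rho_n^{(t)}(X_t)\big). \tag{4}$$

Risk estimates based on votes go back to Fukunaga and Hostetler [13]. For independent samples, the Bayes risk can be estimated consistently for every distribution [14], but at no distribution-free rate [15]. More recent work gives rates under smoothness assumptions [16] or with soft labels [17], again for independent samples.

Our analysis rests on the quantity

$$H_n=\frac1n\sum_{t=1}^n\|\hat\rho_n^{(t)}(X_t)-\rho(X_t)\|_1+\int\|\hat\rho_n-\rho\|_1\,d\mu .$$

Its first term controls (4), and its second controls the risk of $d_n$. Under dependence, $X_t$ cannot be treated as a fresh test point for $\hat\rho_n^{(t)}$. The first term therefore does not reduce to the second.

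## IV. Asymptotic Properties of $\hat\rho_n$

In this section and the next we make the following assumption.

**(A)** For the form (2), $\mu$ has a density. For the form (3), every sphere has $\mu$-measure zero, which is weaker.

Let $P_n$ be the empirical law of $Z_1,\dots,Z_n$. For a finite measurable partition $\mathcal P$ of $\mathbb R^d\times\{1,\dots,M\}$, put

$$D_n(\mathcal P)=\sum_{A\in\mathcal P}|P_n(A)-P(A)|.$$

We first bound $D_n$. We then show that $H_n$ is controlled by $D_n$ for a partition with $O(n/k)$ cells.

*Lemma 1 (Dehling and Philipp [18]):* Let $\xi,\xi'$ be bounded random elements of a real separable Hilbert space, measurable with respect to $\mathcal F$ and $\mathcal G_m$, respectively. Then

$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le10\,\alpha(m)\,\|\xi\|_\infty\|\xi'\|_\infty .$$

This is a consequence of Grothendieck's inequality. Applied directly to the indicators of $K$ cells, it bounds $(ED_n)^2$ by a multiple of $(K/n)(1+\sum_{m=1}^n\alpha(m))$. Any prescribed $K_n\to\infty$ makes that bound useless for a slow enough mixing rate. We apply the lemma instead to Laplace transforms of the cell counts.

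*Theorem 1:* Let $\mathcal P$ have at most $K$ cells, let $m\ge1$ be an integer, and suppose $q=n/(mK)\ge16$. Then, with an absolute constant $C$,

$$ED_n(\mathcal P)\le C\left\{q^{-1/4}+\left(\alpha(m)\frac{\log n}{\log q}\right)^{1/2}\right\}.$$

*Proof:* Discard the null cells and write $p_A=P(A)$. For $j\ge0$ let

$$W_{j,A}=p_A^{-1}\,\#\{1\le t\le2^j:Z_{tm}\in A\},$$

and define $W'_{j,A}$ in the same way from $2^j<t\le2^{j+1}$. Put $\psi_{j,A}(s)=Ee^{-sW_{j,A}}$. By stationarity,

$$c_{j,A}(s):=\operatorname{Cov}(e^{-sW_{j,A}},e^{-sW'_{j,A}})=\psi_{j+1,A}(s)-\psi_{j,A}(s)^2 .$$

Write $c_j(s)=\sum_Ap_A|c_{j,A}(s)|$.

Consider the $L^2$ space on $\mathcal P\times(0,\infty)$ with measure $p_A\,ds/s^2$, and its random elements

$$\xi(A,s)=1-e^{-sW_{j,A}},\qquad \xi'(A,s)=(1-e^{-sW'_{j,A}})\operatorname{sign}c_{j,A}(s).$$

We have $\int_0^\infty\min(1,sw)^2s^{-2}ds=2w$ and $\sum_Ap_AW_{j,A}=2^j$. Hence both elements have squared norm at most $2^{j+1}$. The two blocks of times are a distance $m$ apart, so Lemma 1 gives

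$$\int_0^\infty c_j(s)\,\frac{ds}{s^2}\le10\,\alpha(m)\,2^{j+1}. \tag{5}$$

Let $J=\lfloor\log_2n\rfloor$ and $h(s)=s^{-1}\sum_{i=0}^{J-1}2^{-i-1}c_i(s)$. By (5), $\int h(s)\,ds/s\le10\alpha(m)J$. The interval $[K^{-1}q^{-3/4},K^{-1}q^{-1/2}]$ has logarithmic length $\frac14\log q$. It therefore contains a point $s$ with

$$h(s)\le40\,\alpha(m)J/\log q .$$

Fix this $s$, and choose $j\ge0$ so that $\tau=s2^j\in[1,2)$. Then

$$m2^j\le2q^{-1/4}n\le n, \tag{6}$$

and in particular $j\le J$.

Put $\delta_i=\sum_Ap_A\{\psi_{i,A}(s)-e^{-s2^i}\}$. Every summand is nonnegative by Jensen's inequality. Factoring a difference of squares gives

$$\delta_{i+1}\le2\delta_i+c_i(s).$$

Since $EW_{0,A}=1$ and $EW_{0,A}^2=1/p_A$, we also have $\delta_0\le s^2K/2$. Consequently

$$\delta_j\le\tau\{sK/2+h(s)\}\le q^{-1/2}+80\,\alpha(m)J/\log q. \tag{7}$$

Next we bound $\delta_j$ from below. Let $T_A=2^{-j}W_{j,A}$ and $\Delta=\sum_Ap_AE|T_A-1|\le2$. The function $\varphi(x)=e^{-x}-1+x$ is convex and increases on $[0,\infty)$. It satisfies $\varphi(x)\ge\varphi(|x|)$ everywhere and $\varphi(x)\ge x^2/4$ on $[0,2]$. As $ET_A=1$, Jensen's inequality yields

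$$\delta_j=e^{-\tau}\sum_Ap_AE\varphi(\tau(T_A-1))\ge e^{-2}\varphi(\Delta)\ge e^{-2}\Delta^2/4. \tag{8}$$

Finally, split $\{1,\dots,n\}$ into arithmetic progressions of step $m$ and length $2^j$, leaving fewer than $m2^j$ indices over. On each progression the cell frequencies have expected total error $\Delta$. By (6), $ED_n\le\Delta+4q^{-1/4}$. Now apply (7) and (8). ∎

*Corollary 1:* If the sequence is strongly mixing, and the nonrandom partitions $\mathcal P_n$ have $O(n^{1-\varepsilon})$ cells for some $\varepsilon>0$, then $ED_n(\mathcal P_n)\to0$.

*Proof:* For fixed $m$, Theorem 1 bounds the upper limit by $C(\alpha(m)/\varepsilon)^{1/2}$. Let $m\to\infty$. ∎

Under absolute regularity a standard martingale argument gives more.

*Lemma 2:* If the sequence is absolutely regular, and the nonrandom partitions $\mathcal P_n$ have $o(n)$ cells, then $D_n(\mathcal P_n)\to0$ almost surely.

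*Proof:* Fix $m$ and $\delta>0$. Let $\pi_t$ be the conditional law of $Z_t$ given $(Z_u)_{u\le t-m}$. The variables $\sup_A|\pi_t(A)-P(A)|$ form a stationary ergodic sequence with mean at most $\beta(m)$.

For fixed $A$, the variables $1_A(Z_t)-\pi_t(A)$ are martingale differences along each residue class modulo $m$. By Azuma's inequality, their sum over $1\le t\le n$ exceeds $n\delta$ with probability at most $me^{-n\delta^2/(2m^2)}$.

Now $D_n=2\max_A\{P_n(A)-P(A)\}$, where $A$ runs over $2^{o(n)}$ unions of cells. The Borel–Cantelli lemma and the ergodic theorem give $\limsup D_n\le2\delta+2\beta(m)$ almost surely. Let $\delta\to0$ and $m\to\infty$. ∎

Two geometric lemmas connect cells with nearest neighbors. For $0<p<1$, let $B_p(x)$ be the smallest ball centered at $x$ with $\mu$-measure $p$, and let $r_p(x)$ be its radius. This ball exists because spheres are null, and $r_p$ is continuous.

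The first lemma is a version for measures of the sphere separator theorem of Miller, Teng, Thurston, and Vavasis [19]. Its proof uses the random radius argument of Har-Peled [20].

*Lemma 3:* For each $\delta\in(0,1)$ there is $\Lambda=\Lambda(\delta,d)$ with the following property. For every $p\in(0,1)$, $\mathbb R^d$ can be split into at most $2/p$ Borel pieces, each of measure at most $\Lambda p$, so that $B_p(x)$ lies in a single piece for all $x$ outside a set of measure at most $\delta$.

*Proof:* In this proof $C$ denotes constants depending only on $d$. We start with Stone's cone bound [4]:

$$\mu\{x:z\in B_p(x)\}\le Cp\qquad\text{for every }z. \tag{9}$$

To see it, cover $\mathbb R^d$ by $C$ cones with apex $z$ and angular diameter less than $\pi/3$. If $x$ lies in one of them and $z\in B_p(x)$, then $B_p(x)$ contains the part of that cone within distance $|x-z|$ of $z$. These parts are nested and each has measure at most $p$, which proves (9).

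Fix $\theta\in(0,1)$ and put $a=\theta^{-d-1}p$. Start with $S=\mathbb R^d$, and repeat the following step while $\mu(S)>a$.

Let $r_*$ be the infimum of the radii of balls $B$ with $\mu(B\cap S)\ge a$. It is finite, and it is positive because $\mu$ has no atoms. Choose such a ball $B(z,r)$ with $r<2r_*$. Covering $B(z,3r)$ by balls of radius $r/2$ shows that

$$\mu(S\cap B(z,3r))\le Ca.$$

For $u\in[r,2r]$, call $x\in S$ *cut* if $B_p(x)$ meets both $B(z,u)$ and its complement. There are two kinds of cut points.

- If $r_p(x)\le\theta r$, then $x$ can be cut only when $x\in B(z,3r)$, and only for a fraction at most $2\theta$ of the values of $u$. Choose $u$ so that the cut points of this kind have measure at most $C\theta a$.
- If $r_p(x)>\theta r$ and $x$ is cut, then $B_p(x)$ contains a ball of radius $\theta r$ centered in $B(z,3r)$. It thus contains a point of a fixed $\theta r$-net of $B(z,3r)$ with at most $C\theta^{-d}$ points. By (9), such $x$ have measure at most $C\theta^{-d}p=C\theta a$.

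Make $S\cap B(z,u)$ a piece and remove it from $S$. Its measure lies between $a$ and $Ca$.

The procedure ends after at most $1/a$ steps, and the remaining set is the last piece. The points cut at some step have total measure at most $C\theta$. For any other $x$, the ball $B_p(x)$ avoids all balls removed before $x$, and lies inside the ball that removes $x$ if there is one. Hence it lies in the piece of $x$. Taking $\theta$ to be a small multiple of $\delta$ completes the proof. ∎

The second lemma follows Clarkson's random sampling construction [21].

*Lemma 4:* For each $\delta>0$ there is $N_0=N_0(\delta,d)$ with the following property. Let $\mu'$ be a probability measure for which spheres are null, and let $\mathcal B$ be a family of balls with bounded centers and radii. Then $\mathbb R^d$ has a partition into at most $N_0$ Borel cells such that, for each $B\in\mathcal B$, the cells meeting both $B$ and its complement have total $\mu'$-measure at most $\delta$.

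*Proof:* For $w=(c,b)\in\mathbb R^{d+1}$, put $h_w(z)=|z|^2-2\langle c,z\rangle+b$ and $B^w=\{h_w\le0\}$. The sets $\{h_vh_w<0\}$ form a Vapnik–Chervonenkis class. By the Vapnik–Chervonenkis inequality [14], some finite set $F$, of size bounded in terms of $\delta$ and $d$, meets each of them that has measure greater than $\delta/(d+2)$.

Enclose the parameters of $\mathcal B$ in a cube. The hyperplanes $\{w:h_w(z)=0\}$, $z\in F$, divide the cube into closed polytopes with at most $(|F|+2d+2)^{d+1}$ vertices in all. Take the partition generated by the sets $B^v$, where $v$ runs over these vertices.

By Carathéodory's theorem, each $w$ in the cube is a convex combination of at most $d+2$ vertices $v$ of a polytope containing it. Since $h_w$ is affine in $w$, these vertices satisfy

$$\bigcap_vB^v\subset B^w\subset\bigcup_vB^v .$$

For each of them $h_vh_w\ge0$ on $F$. The zero sets of $h_v$ and $h_w$ are null, so $\mu'(B^v\triangle B^w)\le\delta/(d+2)$. Thus $\bigcup_vB^v\setminus\bigcap_vB^v$ has measure at most $\delta$. It contains every cell that meets both $B^w$ and its complement. ∎

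The next inequality holds for each individual sample and makes no use of mixing.

*Theorem 2:* Assume (1) and (A), and let $0<\varepsilon<1/(2M)$. There are a constant $C=C(\varepsilon,d,M)$, a nonrandom $n_0$, and nonrandom partitions $\mathcal P_n$ with at most $Cn/k_n$ cells such that

$$H_n\le10M\varepsilon+C\,D_n(\mathcal P_n)\qquad(n\ge n_0).$$

*Proof:* Put $p=k/n$, $\lambda=1+1/\varepsilon$, $\delta=\varepsilon/11$, and $\nu_i(B)=P(B\times\{i\})$. Take $n$ so large that $\lambda p<1$ and $\delta k\ge1$. Call a ball *local at $x$* if it is centered at $x$ and contained in $B_{\lambda p}(x)$.

For $\mu$-almost every $x$, $r_{\lambda p}(x)\to0$. By the Lebesgue–Besicovitch differentiation theorem [22], for $\mu$-almost every $x$ we have $\nu_i(B)/\mu(B)\to\rho_i(x)$ as a ball $B$ centered at $x$ shrinks. When there is a density, also $\mu(B)/\operatorname{vol}(B)\to f(x)>0$. Hence, for large $n$ and all $x$ outside a set of measure at most $\delta$, every ball local at $x$ satisfies

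$$|\nu_i(B)-\rho_i(x)\mu(B)|\le\delta p\quad\text{for all }i, \tag{10}$$

and, in the case of the form (2),

$$|\mu(B)-f(x)\operatorname{vol}(B)|\le\delta p. \tag{11}$$

*The partition.* Apply Lemma 3 with $\lambda p$ in place of $p$. Let $\mathcal N$ be the union of its exceptional set, the exceptional set for (10) and (11), and the complement of a ball of measure at least $1-\delta$. Then $\mu(\mathcal N)\le3\delta$, and the balls local at points outside $\mathcal N$ have bounded centers and radii.

On each piece $G$ of positive measure, apply Lemma 4 to these balls and to $\mu(\cdot\mid G)$, with accuracy $\delta/(\Lambda\lambda)$. This divides $G$ into cells so that those split by any one of the balls have total $\mu$-measure at most $\delta p$. Leave null pieces undivided. Refine all cells by $\mathcal N$ and by the class label. The result is $\mathcal P_n$, and it has at most $C/p$ cells.

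*Local counts.* Let $D_G$ be the contribution to $D_n=D_n(\mathcal P_n)$ of the cells over $G$. Let $F$ be the union of $\mathcal N$ and the pieces with $D_G>\delta p$. There are at most $D_n/(\delta p)$ such pieces, so

$$\mu(F)\le3\delta+\frac{\Lambda\lambda}{\delta}D_n,\qquad \frac1n\#\{t\le n:X_t\in F\}\le\mu(F)+D_n. \tag{12}$$

Let $x\notin F$, and let $B$ be local at $x$. Then $B$ lies in the piece $G$ of $x$. Approximating $B$ from inside and outside by cells of $G$ gives

$$|P_n(B\times\{i\})-\nu_i(B)|\le D_G+\delta p\le2\delta p .$$

Deleting one sample changes a count by at most $1\le\delta k$. With or without such a deletion, (10) therefore gives

$$|N_i(B)-\rho_i(x)\,n\mu(B)|\le4\delta k. \tag{13}$$

We claim that (13) forces $\|\hat\rho(x)-\rho(x)\|_1\le4M\varepsilon$, where $\hat\rho$ is $\hat\rho_n$ or any $\hat\rho_n^{(t)}$.

*The voting form.* Let $N=\sum_iN_i$. By (13), $N(B_{\lambda p}(x))\ge(\lambda-4M\delta)k\ge k$, so the voting ball $B$ is local at $x$. Again by (13),

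$$\sum_i|N_i(B)-\rho_i(x)N(B)|\le8M\delta k .$$

Dividing by $N(B)\ge k$ proves the claim.

*The density form.* Index the balls centered at $x$ by $u=f(x)\operatorname{vol}(B)/p$. By (11), those with $u\le1/\varepsilon$ are local. By (11) and (13), they satisfy

$$|N_i(B)/k-\rho_i(x)u|\le5\delta .$$

At $u=1/(\rho_i(x)+\varepsilon)$ this gives $N_i(B)<k$. If $\rho_i(x)>2\varepsilon$, then at $u=1/(\rho_i(x)-\varepsilon)$ it gives $N_i(B)>k$. Hence in all cases $a_i=p/(f(x)V_i(x))$ is within $2\varepsilon$ of $\rho_i(x)$. Since $\hat\rho(x)=a/\sum_ia_i$, we obtain

$$\|\hat\rho(x)-\rho(x)\|_1\le2\|a-\rho(x)\|_1\le4M\varepsilon .$$

This proves the claim. On $F$ the error is at most $2$, so (12) gives

$$H_n\le8M\varepsilon+4\mu(F)+2D_n\le10M\varepsilon+CD_n .\qquad∎$$

## V. Convergence of the Leave-One-Out Estimate

The main theorem now follows.

*Theorem 3:* Let $(Z_t)$ be strictly stationary, and assume (1) and (A). Let $\hat R_n$ be given by (4), with either (2) or (3).

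i) Suppose the sequence is strongly mixing and

$$\liminf_{n\to\infty}\frac{\log k_n}{\log n}>0. \tag{14}$$

Then $\hat R_n\to R_B$ in probability and in the mean of every order.

ii) Suppose the sequence is absolutely regular. Then, whether or not (14) holds, $\hat R_n\to R_B$ almost surely and in the mean of every order.

*Proof:* In case i) the partitions of Theorem 2 have $O(n^{1-c})$ cells for some $c>0$, so Corollary 1 applies. In case ii) they have $o(n)$ cells, so Lemma 2 applies. Letting $\varepsilon\to0$ along a sequence in Theorem 2, we find that $H_n\to0$, in probability in case i) and almost surely in case ii).

Since $|\Gamma(u)-\Gamma(v)|\le\bar L\|u-v\|_1$,

$$|\hat R_n-R_B|\le\bar LH_n+\Big|\frac1n\sum_{t=1}^n\Gamma(\rho(X_t))-R_B\Big| .$$

The last term tends to zero almost surely by the ergodic theorem. Convergence in the mean follows because $0\le\hat R_n\le\bar L$. ∎

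*Corollary 2:* Under the hypotheses of Theorem 3, the risk $\int\sum_iL(i,d_n(x))\rho_i(x)\,\mu(dx)$ of the rule $d_n$ tends to $R_B$. The convergence is in probability in case i) and almost sure in case ii).

*Proof:* The excess over $R_B$ lies between $0$ and $2\bar L\int\|\hat\rho_n-\rho\|_1d\mu\le2\bar LH_n$. ∎

For the voting form, randomization removes assumption (A). Append to each $X_t$ an independent uniform coordinate. Spheres in $\mathbb R^{d+1}$ are then null, while $R_B$, $\alpha(m)$, and $\beta(m)$ are unchanged. With this modification, Theorem 3 and Corollary 2 hold for every law of $(X,Y)$.

## VI. Counterexamples

We now show that (14) is necessary, and that strong mixing cannot be weakened to ergodicity. Throughout this section $d=1$, $M=2$, and the loss is the zero-one loss.

For a stationary sequence, let $\operatorname{cor}(m)$ be the supremum of the correlation between a square integrable function of the terms with $t\le0$ and one of the terms with $t\ge m$. It is nonincreasing in $m$, and $\alpha(m)\le\operatorname{cor}(m)$.

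We use the Csáki–Fischer theorem [2, Section 5]: for countably many independent pairs of $\sigma$-fields $(\mathcal A_i,\mathcal B_i)$, the maximal correlation of $\bigvee_i\mathcal A_i$ and $\bigvee_i\mathcal B_i$ is the supremum of the maximal correlations of the pairs. Stacking independent components by this theorem is a familiar device in Bradley's constructions of mixing sequences. The component needed here repeats its values many times while its maximal correlation stays small.

*Lemma 5:* Let $0<\varepsilon<1$ and $\lambda>0$, and let $R\ge2$ be an integer. There are a stationary sequence $(\xi_t)$ with uniform marginal on $[0,1]$, and a random set of *covered* times, such that:

i) $\operatorname{cor}(1)\le\pi\varepsilon$ and $\operatorname{cor}(m)\to0$;

ii) each time is covered with probability $1-e^{-\lambda}$;

iii) the expected number of distinct values of $\xi_t$ at covered times in $\{1,\dots,n\}$ is at most $\lambda(R+nR^{-\varepsilon})$.

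*Proof:* Put $g(r)=r^{-\varepsilon}-(r+1)^{-\varepsilon}$ for integers $1\le r<R$, and $g(r)=0$ otherwise. Consider a walk that takes a step of length $r$ with probability $g(r)$ and is killed with probability $\kappa=R^{-\varepsilon}$. The probability that it is killed or steps at least $r$ is $Q(r)=\min(r,R)^{-\varepsilon}$.

Give each finite nonempty set $S=\{t_1<\dots<t_l\}\subset\mathbb Z$ the weight

$$w(S)=\kappa^2\prod_{i<l}g(t_{i+1}-t_i).$$

This measure is translation invariant. The sets containing a given $t$ have total weight one. Under this weight, the parts of $S$ on the two sides of $t$ are independent killed walks.

Take a Poisson process of sets with intensity $\lambda w$, and give each set an independent uniform mark. Call $t$ covered if some set contains it. In that case let $\xi_t$ be the mark of one such set, chosen uniformly at random. Otherwise let $\xi_t$ be a fresh uniform variable. These auxiliary choices are independent for different $t$.

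Stationarity, the uniform marginal, and ii) are immediate. Classifying the sets that meet $\{1,\dots,n\}$ by their first point there shows that their total weight is $\sum_{t=1}^nQ(t)\le R+n\kappa$. This proves iii).

For i), first consider a single set, with traces $S^-=S\cap(-\infty,0]$ and $S^+=S\cap[m,\infty)$. For $a,b\ge1$, the events $\max S^-=1-a$ and $\min S^+=m-1+b$ have weights $Q(a)$ and $Q(b)$. Let $J_m(a,b)$ be the weight of their intersection. Given both events, the traces are independent, and each has the law it has given its own event alone.

Let $\theta_m$ be the $\ell^2$ operator norm of the matrix $J_m(a,b)/\sqrt{Q(a)Q(b)}$. Conditioning on $a$ and $b$ shows that

$$\Big|\int\phi(S^-)\chi(S^+)\,dw\Big|\le\theta_m\|\phi\|_{L^2(w)}\|\chi\|_{L^2(w)} \tag{15}$$

whenever $\phi(\emptyset)=\chi(\emptyset)=0$. By the Cauchy–Schwarz inequality, (15) remains true when both functions also depend on the mark and the mark is integrated out.

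For $m=1$, put $r=a+b-1$. Then $J_1(a,b)=g(r)\le\varepsilon r^{-1-\varepsilon}$ and $Q(a),Q(b)\ge r^{-\varepsilon}$. The matrix is thus dominated by $\varepsilon/(a+b-1)$. The Hilbert matrix $1/(a+b-1)$ has norm $\pi$, so $\theta_1\le\pi\varepsilon$.

For general $m$, $J_m(a,b)$ vanishes unless $a,b<R$. It is at most $(1-\kappa)^{m/R}$, since crossing the gap takes at least $m/R$ steps. Hence $\theta_m\to0$.

It remains to prove $\operatorname{cor}(m)\le\theta_m$. It suffices to treat bounded functions of finitely many $\xi_t$. The sets meeting the times involved have finite total intensity $c$. Replace them by $N$ independent trials, each of which produces a marked set from the normalized intensity with probability $c/N$, and nothing otherwise.

In one trial, each side observes its trace on the times involved, together with the mark if that trace is nonempty. After subtracting constants, functions $\phi,\chi$ of these observations vanish on the empty trace. Then (15) applies, and $(E\phi)^2\le(c/N)E\phi^2$, and likewise for $\chi$. The maximal correlation in one trial is therefore at most

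$$(\theta_m+c/N)/(1-c/N).$$

By the Csáki–Fischer theorem, the same bound holds for all the trials and auxiliary choices together. As $N\to\infty$, the collection of marked sets converges in total variation to the Poisson process. This proves i). ∎

*Theorem 4:* Suppose (1) holds and (14) fails. Then there is a strictly stationary, strongly mixing sequence with equal priors and with both class densities standard normal, so that $R_B=1/2$, for which

$$\liminf_{n\to\infty}E\hat R_n=0$$

for both forms (2) and (3).

*Proof:* Put $b_0=0$ and $\varepsilon_l=1/(l+1)$. We choose increasing integers $n_l\ge2$ and $b_l$ inductively. Since (14) fails, we can choose $n=n_l$ so that

$$6l\,2^{b_{l-1}}k_n\,n^{-\varepsilon_l/2}\le1/l. \tag{16}$$

Let $\Phi$ be the standard normal distribution function. Choose $b_l$ so large that, with probability at least $1-n_l^{-2}$, the dyadic interval of length $2^{-b_l}$ containing a uniform variable is mapped by $\Phi^{-1}$ to an interval of length at most $n_l^{-4}$.

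Let the $Y_t$ be independent and uniform on $\{1,2\}$. For each $l$, take two sequences $\xi^{l,1},\xi^{l,2}$ from Lemma 5, with $\varepsilon=\varepsilon_l$, $\lambda=l$, and $R=\lceil\sqrt{n_l}\rceil$. All these sequences are independent of each other and of the labels.

Define $U_t\in[0,1]$ by letting its binary digits in positions $b_{l-1}+1,\dots,b_l$ be the leading digits of $\xi_t^{l,Y_t}$. Put $X_t=\Phi^{-1}(U_t)$. Given $Y_t$, the digits are independent and fair, so $X_t$ is standard normal.

By the Csáki–Fischer theorem, $\alpha(m)\le\sup_l\operatorname{cor}_l(m)$, where $\operatorname{cor}_l$ refers to $\xi^{l,1}$. Each term tends to zero as $m\to\infty$ and is at most $\pi\varepsilon_l$. Hence the sequence is strongly mixing.

Fix $n=n_l$. Given the labels, two patterns with different labels are independent, because they are built from different sequences. Thus, with probability at least $1-2/n$, the following both hold in the sample:

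- patterns with different labels are more than $n^{-3}$ apart;
- patterns whose $U_t$ share the first $b_l$ digits are at most $n^{-4}$ apart.

Call $Y_t$, together with the first $b_l$ digits of $U_t$, the *key* of $t$. Call $t$ covered if it is covered for $\xi^{l,Y_t}$. By Lemma 5, the expected number of distinct keys at covered times is at most

$$2\cdot2^{b_{l-1}}\,l\,(R+nR^{-\varepsilon_l})\le6l\,2^{b_{l-1}}n^{1-\varepsilon_l/2}.$$

By (16), the expected fraction of times whose key occurs at most $k_n$ times in the sample is therefore at most $1/l+e^{-l}$.

Take any other time $t$, on the event above. At least $k_n$ other samples of its class lie within $n^{-4}$ of $X_t$, and no sample of the other class lies within $n^{-3}$. Its term in (4) is zero for the voting form and at most $1/n$ for the density form. Hence

$$E\hat R_{n_l}\le3/n_l+1/l+e^{-l}\to0 .\qquad∎$$

The last result is the counterpart, for the Bayes risk, of the negative results of Adams and Nobel [11] and Nobel [12]. Like theirs, the proof defeats a given procedure in stages. Each stage is hidden from the earlier ones by a random labeling of small cells, as in the lower bounds of [14].

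*Theorem 5:* For any measurable estimates $T_n=T_n(Z_1,\dots,Z_n)$ there is a stationary ergodic sequence, with class densities on $[0,1]$ bounded by $2$, for which $T_n$ does not converge in probability to $R_B$.

*Proof:* Suppose $T_n$ is consistent for all such sequences. Name the classes $0$ and $1$. Let $Z^0$ be the sequence in which all labels and all binary digits of all patterns are independent fair bits.

Stage $l$ consists of a position $b_l>b_{l-1}$ and an independent stationary Markov chain $(h_t^l)$ on the maps $\{0,1\}^{b_l-1}\to\{0,1\}$. At each step the chain is redrawn uniformly with probability $s_l>0$, and otherwise stays fixed. Obtain $Z^l$ from $Z^{l-1}$ by replacing digit $b_l$ of $X_t$ with

$$Y_t+h_t^l(\text{the preceding digits of }X_t)\pmod2 .$$

Let $Z^\infty$ be the pointwise limit.

Each $Z^l$, $l\le\infty$, is a coordinatewise function of independent stationary sequences that are mixing in the sense of ergodic theory. It is therefore stationary and ergodic. In each of them $X_t$ is uniform and independent of $Y_t$, so $R_B=1/2$.

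Start with $b_0=0$ and $n_0=1$. Given the earlier stages, choose $b_l$ so that

$$n_{l-1}^2\,2^{-(b_l-b_{l-1}-1)}\le2^{-l}.$$

With probability at least $1-2^{-l}$, the first $n_{l-1}$ patterns have distinct digit strings before position $b_l$. In that case their new digits are conditionally independent fair bits. Thus, whatever $s_l$ is, the laws of the first $n_{l-1}$ terms of $Z^{l-1}$ and $Z^l$ are within $2^{-l}$ in total variation.

If the chain $h^l$ is replaced by a fixed map, $Z^l$ becomes a stationary ergodic sequence with class densities bounded by $2$ and with $R_B=0$. There are finitely many maps. By consistency we can choose $n_l>n_{l-1}$ so that $\Pr\{T_{n_l}>1/4\}\le2^{-l}$ for each of them. Put $s_l=2^{-l}/n_l$. Then under $Z^l$ this probability is at most $2\cdot2^{-l}$.

The laws of the first $n_l$ terms of $Z^i$, $i\ge l$, are Cauchy in total variation and converge weakly to the corresponding law for $Z^\infty$. That law is therefore within $\sum_{i>l}2^{-i}=2^{-l}$ of the one for $Z^l$. Under $Z^\infty$ we obtain $\Pr\{T_{n_l}>1/4\}\le3\cdot2^{-l}\to0$, although $R_B=1/2$. This is a contradiction. ∎

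## VII. Conclusions

For the nearest neighbor forms of the Chen–Fu estimate, independence can be replaced by stationarity and strong mixing with no rate, and the class densities can be arbitrary. Among the sequences $k_n$ satisfying (1), this is possible exactly for those that eventually exceed a fixed positive power of $n$. Under absolute regularity, (1) alone gives almost sure convergence. We have not settled whether convergence is almost sure under strong mixing alone, and we have not treated other density estimates.

Two practical consequences follow.

*1) The Choice of the Number of Neighbors:* The choices $k_n\approx\log n$ and $k_n\approx n^{0.55}$ are both consistent for independent samples. Under strong mixing the second remains consistent, while the first can report almost perfect separation of two identical classes.

*2) Feature Selection from a Single Record:* Suppose finitely many feature sets, each satisfying (A), are measured along one stationary strongly mixing record. Under (1) and (14), the set with the smallest value of $\hat R_n$ has the smallest Bayes risk with probability tending to one. No estimate of the mixing rate is needed, and no block of neighboring times has to be deleted.
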